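# Limits on estimating the restricted mean job tenure of a victim of discrimination when vacancies are fixed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damages in a promotion case depend on how long the plaintiff would have held the higher position under fair treatment. Pan and Gastwirth (2013) estimate this duration at the rate $n^{-1/2}$, keeping the baseline promotion hazard fixed. We determine the attainable accuracy when the vacancies are kept fixed instead. Entry and retirement dates are known, and selections follow a Cox model with bounded covariates and information of order $n$. Let $K>1$ bound the legitimate hazard ratio between two candidates, and let $k$ be a lower bound on the size of the pools the plaintiff faces. Without retirement, the worst-case minimax error is, up to logarithmic factors,

$$\min\{1,\;n^{-1/2}(n/k)^{\gamma}\},\qquad \gamma=\Big(\frac{K-1}{K+1}\Big)^2 .$$

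Thus, when small pools are allowed, uniformly consistent estimation is possible for $K<3+2\sqrt2$ and impossible for $K>3+2\sqrt2$. If candidates may retire and a vacancy with no candidate lapses, the error is of exact order $\min(1,\sqrt n/k)$ for every $K>1$.

## 1. Introduction

In *Alexander v. Milwaukee* (474 F.3d 437, 7th Cir. 2007), White-male police lieutenants proved discrimination in promotion to captain. Candidates outnumbered openings, so the appellate court required each award to reflect the chance that the plaintiff had lost. Pan and Gastwirth (2013) expressed that chance as a restricted mean job tenure. They fitted Cox models for promotion and retirement, set the plaintiff's group indicator to zero, and obtained root-$n$ asymptotic normality.

Their calculation leaves the baseline hazard unchanged. Treating the whole disfavored group fairly, however, would have increased the competition for each post. Milwaukee promoted 41 of 146 lieutenants, including 20 of the 34 in the favored group. Giving everyone the favored group's promotion rate would have required about 86 posts. This suggests redistributing the actual vacancies among the candidates. We ask how much of the root-$n$ theory survives that change.

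Counterfactuals with limited resources have been studied in causal inference. Sarvet, Laurendeau and Stensrud (2024) give identification and inference results for clusters sharing a supply of treatments. Lee et al. (2026) recover the usual asymptotic variances in priority queues with a fixed number of allocation periods. In the literature on weighted sampling without replacement, Goldberg, Fanti and Shah (2026) prove a Lipschitz bound for inclusion probabilities that is free of the number of candidates. Ben-Hamou, Peres and Salez (2018) prove a concentration inequality in which the unsampled fraction has exponent $1/K$. Both sampling results concern a closed population with unchanging weights. Here officers enter at different dates and their weights change over time. To our knowledge, neither the exponent $\gamma$ nor the threshold $3+2\sqrt2$ has previously been obtained for this process.

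Our lower bound rests on the amplification of a small imbalance as a pool is depleted. A related effect occurs in the OK Corral urn [Kingman and Volkov (2003)], and a change of behavior at exponent $1/2$ is familiar from Friedman's urn [Freedman (1965)]. The upper bound shows that, without retirement, no schedule of entries and weights produces a larger exponent.

Section 2 defines the target and an estimator. Section 3 states the bounds, and Section 4 describes the examples behind the lower bounds. Section 5 relates them to the Milwaukee case, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. Model and proposed estimator

Scale the compensation period to $[0,1]$. A *design* consists of the following known quantities:

- at most $n$ officers, including a plaintiff $j$, with their entry and retirement dates;
- $m\le n$ vacancies, filled in order on dates $\tau_1\le\dots\le\tau_m$;
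- a covariate vector $X_{si}$ for officer $i$ at vacancy $s$, whose first coordinate indicates the disfavored group;
- a parameter set $\Theta\subset\mathbb R^d$.

The pool $S_s$ contains the officers who, at vacancy $s$, have entered and have neither retired nor been promoted. Write $N_s=|S_s|$. If the pool is empty, the vacancy lapses. Otherwise, given the past, officer $i\in S_s$ is promoted with probability proportional to $\exp(\beta^\top X_{si})$. The data are the identities of those promoted, so the likelihood is the partial likelihood of Cox (1975).

Let $\tilde X_{si}$ be $X_{si}$ with its first coordinate set to zero. The *fair process* uses the same design with weights

$$w_{si}=\exp(\beta^\top\tilde X_{si}).$$

If $R_j$ is the plaintiff's retirement date, his restricted mean tenure as captain is

$$\mu(\beta)=\int_0^{\min(R_j,1)}\Pr(j\text{ is promoted by date }\tau\text{ in the fair process})\,d\tau. \tag{1}$$

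His mean tenure as lieutenant is a known constant minus $\mu(\beta)$.

Let $\hat\beta$ maximize the likelihood over $\Theta$. The proposed estimator is $\hat\mu=\mu(\hat\beta)$, which can be evaluated by simulating the fair process.

## 3. Asymptotic properties

Let $K>1$, $n\ge3$ and $1\le k\le n$, with $k$ an integer. We use four conditions.

(a) $X_{si}\in[0,1]^d$, and $\Theta$ is compact and convex.

(b) $w_{si}/w_{sl}\le K$ for every $\beta\in\Theta$, every $s$, and all officers $i,l$ who have entered by vacancy $s$.

(c) In every possible history, each vacancy from the plaintiff's entry onward has at least $k$ candidates.

(d) In every possible history, and throughout $\Theta$, the eigenvalues of the observed information matrix are at least $c_0n$.

Condition (b) concerns legitimate factors only. Condition (d) makes $\hat\beta$ root-$n$ consistent, so the lower bounds cannot be attributed to a poorly estimated Cox model. Put

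$$\gamma=\Big(\frac{K-1}{K+1}\Big)^2 .$$

Positive constants $c,C$ depend only on $K,d,c_0$ and may change from line to line. Infima below are over all estimators.

**Theorem 1.** *For every $K>1$ there are $c,c_0,n_0>0$, depending only on $K$, with the following property. For $n\ge n_0$ and $k\le n/20$, some design with $d=3$ and no retirement satisfies* (a)–(d) *and*

$$\inf_T\sup_{\beta\in\Theta}E_\beta|T-\mu(\beta)|\ \ge\ c\min\{1,\;n^{-1/2}(n/k)^\gamma\}.$$

*When $K=3+2\sqrt2$, replace $k$ on the right by $\max(k,\log n)$.*

**Theorem 2.** *Suppose that* (a)–(c) *hold and that nobody retires before the last vacancy is filled. Then, for all $\beta,\beta^*\in\Theta$,*

$$|\mu(\beta)-\mu(\beta^*)|\le C(n/k)^\gamma(\log n)^2\,\|\beta-\beta^*\|.$$

*If* (d) *also holds, then*

$$\sup_{\beta\in\Theta}E_\beta|\hat\mu-\mu(\beta)|\le Cn^{-1/2}(n/k)^\gamma(\log n)^2 .$$

Since $0\le\mu\le1$, these bounds match up to logarithmic factors for every $K>1$. For $k>n/20$, Theorem 2 already gives the parametric rate up to such factors.

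The exponent $\gamma$ equals $1/2$ at $K=3+2\sqrt2$. With $k=1$, the worst-case minimax error is therefore $n^{\gamma-1/2+o(1)}$ below that value of $K$. Above it, the error stays bounded away from zero.

Allowing retirement raises the exponent to one.

**Theorem 3.** *With arbitrary retirement dates,* (a)–(d) *imply*

$$\sup_{\beta\in\Theta}E_\beta|\hat\mu-\mu(\beta)|\le C\min(1,\sqrt n/k).$$

*Conversely, for every $K>1$ there are $c,c_0,n_0>0$ such that, for $n\ge n_0$ and $k\le n/20$, some design with two time-invariant binary covariates satisfies* (a)–(d) *and*

$$\inf_T\sup_{\beta\in\Theta}E_\beta|T-\mu(\beta)|\ge c\min(1,\sqrt n/k).$$

## 4. Least favorable designs

Let $\nu=\lfloor n/20\rfloor$. Both designs begin with a cohort of $8\nu$ detectives and $8\nu$ patrol officers. Half of each track belongs to the disfavored group. The plaintiff, also in that group, enters later.

**Design I.** Nobody retires, and $\Theta=[-3,3]\times[0,\log K]^2$. There are three stages.

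1. In the first $2\nu$ vacancies, the second covariate indicates a detective and the third is zero.
2. From then on the second covariate is zero, and the third indicates that the officer's track matches the post. Detective and patrol posts alternate until $2k$ officers remain.
3. The plaintiff, a patrol officer, enters. Then $k$ detective posts are filled on date $1/2$.

The data cannot reliably distinguish $\beta_2=0$ from $\beta_2=\nu^{-1/2}$. These values change the detectives' share at the end of Stage 1 by about $n^{-1/2}$. In Stage 2 the posts are divided evenly, so the smaller track is depleted proportionally faster. At $\beta_3=\log K$, the imbalance grows by the factor $(n/k)^\gamma$. It then determines the strength of the plaintiff's competition.

**Design II.** The covariates are the group and detective indicators, and $\Theta=[-3,3]\times[0,\log K]$. After Stage 1 all patrol officers retire. There follow

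$$m_0=7\nu-\lceil L\sqrt\nu\rceil$$

vacancies, where $L$ is the absolute constant in Lemma 1 below. Some of these may lapse. Finally $2k$ detectives enter, including the plaintiff, and $k$ vacancies are filled on date $1/2$.

Here retirement converts uncertainty about the composition of the pool into uncertainty of order $\sqrt n$ about its size.

## 5. Application

The table gives the consequences of Theorems 1 and 2 for $k=1$, omitting logarithmic factors.

| $K$ | $\gamma$ | Worst-case minimax error |
|---|---|---|
| 2 | $1/9$ | $n^{-7/18}$ |
| 3 | $1/4$ | $n^{-1/4}$ |
| 5 | $4/9$ | $n^{-1/18}$ |
| 7 | $9/16$ | bounded away from zero |

Hazard ratios of this size occur in practice. The seniority effect reported by Pan and Gastwirth (2013) is $0.41y-0.02y^2$ after $y$ years as lieutenant. It gives a ratio of about $8.2$ between an officer with ten years in rank and a new one. At $K=8.2$, the critical pool size for uniform consistency is about $n^{0.18}$ without retirement. With retirement, which occurred in Milwaukee, it is $n^{1/2}$.

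These are worst-case statements, and they do not show that the Milwaukee data are unfavorable. They show that a correct and accurately fitted Cox model does not by itself guarantee an accurate award.

## 6. Discussion

The target (1) differs from that of Pan and Gastwirth (2013), so their theorems are not contradicted. When $k$ is proportional to $n$, Theorem 3 recovers their rate for the new target. Theorem 1 shows that this guarantee is lost whenever $k=o(n)$, even without retirement.

Three questions remain open. We have not removed the logarithmic gap between Theorems 1 and 2. At $K=3+2\sqrt2$ and $k=1$, we prove a lower bound of order $(\log n)^{-1/2}$ but do not decide whether consistency is possible. Finally, the upper bounds treat retirement dates as known and unaffected by discrimination, so they do not account for estimating a counterfactual retirement process.

## Appendix: Proofs of the theorems

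### A.1. The lower bounds

**Verification of the conditions.** Conditions (a)–(c) are immediate in both designs. The information matrix is the sum, over vacancies, of the covariance matrices of the selected covariate vector.

Throughout Stage 1, each of the four group-by-track cells has at least $\nu$ members in the pool. Each cell is therefore selected with probability at least $1/(16e^3K)$, and the covariance matrix of the first two covariates is at least $cI$. In Design I the same argument applies to the first and third covariates during the first $\nu$ vacancies of Stage 2. This proves (d).

**Reduction to two parameter values.** Fix any $\beta_1$, and in Design I fix $\beta_3=\log K$. Let $\beta^0,\beta^1$ have second coordinates $0$ and $\epsilon=\nu^{-1/2}$. Both lie in $\Theta$ for large $n$.

Only the Stage 1 selection probabilities depend on $\beta_2$. Each such vacancy contributes at most $\epsilon^2/8$ to the Kullback–Leibler divergence, because an indicator has variance at most $1/4$. The total is at most $1/4$. By Pinsker's inequality, the total variation distance is less than $1/2$. Le Cam's two-point argument [Tsybakov (2009), Chapter 2] gives

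$$\inf_T\sup_\beta E_\beta|T-\mu(\beta)|\ge\tfrac14|\mu(\beta^1)-\mu(\beta^0)|. \tag{2}$$

The rest of this subsection concerns the fair process. In both designs $\mu$ is half the plaintiff's promotion probability.

**Lemma 1.** *Let $x^0,x^1$ be the numbers of detectives left after Stage 1 under $\beta^0,\beta^1$. There are a coupling with $x^1\le x^0$, an absolute constant $L$, and an event $G$ such that both counts are within $L\sqrt\nu$ of $7\nu$ on $G$, and*

$$E\{(x^0-x^1)1_G\}\ge c\sqrt\nu .$$

*Proof.* Use a common uniform variable at each vacancy, choosing a detective when it falls below the corresponding probability. The gap $Z$ between the two counts stays nonnegative.

The detectives' share stays in $[3/7,4/7]$. Multiplying their odds by $e^\epsilon$ thus raises their selection probability by an amount between $c\epsilon$ and $\epsilon/4$. Hence

$$EZ_{s+1}\ge\{1-1/(14\nu)\}EZ_s+c\epsilon .$$

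After $2\nu$ vacancies, $EZ\ge c\sqrt\nu$.

At each vacancy $Z$ increases with conditional probability at most $\epsilon/4$. Comparison with a binomial variable gives $EZ^2\le\nu$. Also, $x^0$ is hypergeometric with mean $7\nu$ and variance at most $\nu/2$.

Take $G=\{|x^0-7\nu|+Z\le L\sqrt\nu\}$. Then $\Pr(G^c)\le3/L^2$, so $E(Z1_{G^c})\le\sqrt{3\nu}/L$. A large $L$ completes the proof. ∎

**Proof of Theorem 1.** Increasing $k$ preserves (c). We may therefore assume that $k\ge2K$ and that

$$k\ge\log n\ \text{ if }\gamma=\tfrac12,\qquad k\ge n^{1-1/(2\gamma)}\ \text{ if }\gamma>\tfrac12. \tag{3}$$

For large $n$, the smallest such replacement still has $k\le\nu$. It suffices to prove the bound $cn^{-1/2}(n/k)^\gamma$.

Suppose $x$ of the $N$ remaining cohort members are detectives. A draw from the cohort selects a detective with probability

$$\pi_N(x)=\frac{\rho x}{\rho x+N-x},$$

where $\rho=K$ for a detective post and $\rho=1/K$ for a patrol post. Under common uniforms, counts $x$ and $x+1$ either remain one apart or merge. They merge with probability

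$$\kappa_N=\pi_N(x+1)-\pi_N(x)\le K/N\le\tfrac12 .$$

*Stage 3.* Let $x_N$ be the detective count in the cohort process run without the plaintiff. Conditional on his not being chosen, a selection follows the law of that process. His probability of never being chosen is therefore

$$E\prod_{N=k+1}^{2k}\Big\{1-\frac1{1+N+(K-1)x_N}\Big\}.$$

The product is at least $1/2$. Raising $x_N$ by one raises its factor by at least $(K-1)/(3Kk)^2$. Adjacent counts remain unmerged throughout this stage with probability at least $(1-K/k)^k\ge4^{-K}$. Consequently, replacing a patrol officer by a detective at the start of Stage 3 lowers the plaintiff's promotion probability by at least $c/k$.

*Stage 2.* Start with counts $x$ and $x+1$ in pools of size $14\nu$. Let $Q$ be the law of the chain, started at $x$, that removes a detective with probability $\pi_N/(1-\kappa_N)$. Multiplying transition probabilities and applying Jensen's inequality gives

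$$\Pr(\text{no merger in Stage 2})=E_Q\prod_N(1-\kappa_N)\ge c\exp\Big(-E_Q\sum_N\kappa_N\Big). \tag{4}$$

Here we used $\log(1-\kappa_N)\ge-\kappa_N-\kappa_N^2$ and $\sum\kappa_N^2\le C$.

Put $D_N=2x_N-N$, $\delta_N=D_N/N$ and

$$\psi_\pm(\delta)=\frac{\delta\pm\sqrt\gamma}{1\pm\sqrt\gamma\,\delta}.$$

With the sign determined by the post, $2\pi_N-1=\psi_\pm(\delta_N)$ and $\kappa_N=\psi_\pm'(\delta_N)/N+O(N^{-2})$. On $[-1,1]$,

$$\psi_++\psi_-=\frac{2(1-\gamma)\delta}{1-\gamma\delta^2},\qquad \psi_+'+\psi_-'\le2(1-\gamma)+C\delta^2 .$$

One step changes $\delta_N$ by $O(1/N)$, and the transition probability under $Q$ is $\pi_N+O(1/N)$. For even $N$ it follows that

$$\kappa_N+\kappa_{N-1}\le\frac{2(1-\gamma)}N+\frac{C\delta_N^2}N+\frac C{N^2} \tag{5}$$

and

$$E_Q(D_{N-2}-D_N\mid D_N)=-\frac{2(1-\gamma)\delta_N}{1-\gamma\delta_N^2}+O(1/N).$$

Since $|D_{N-2}-D_N|\le2$ and $|D_N|\le N$,

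$$E_QD_{N-2}^2\le\Big\{1-\frac{4(1-\gamma)}N\Big\}E_QD_N^2+C\le\Big(1-\frac2N\Big)^{2-2\gamma}E_QD_N^2+C .$$

Write $D=2x-14\nu$. Iteration yields

$$N^{2\gamma}E_Q\delta_N^2\le C\Big(D^2\nu^{2\gamma-2}+\sum_{l=k}^nl^{2\gamma-2}\Big).$$

By (3), both $k^{-2\gamma}\nu^{2\gamma-1}$ and $k^{-2\gamma}\sum_{l=k}^nl^{2\gamma-2}$ are bounded. Thus $\sum E_Q\delta_N^2/N\le C(1+D^2/\nu)$, where the sum is over even $N\in(2k,14\nu]$. Combining this with (4) and (5),

$$\Pr(\text{no merger in Stage 2})\ge c(k/n)^{1-\gamma}e^{-CD^2/\nu}.$$

*Conclusion.* Let $h(x)$ be the plaintiff's promotion probability when Stage 2 starts with $x$ detectives. The two stages together give

$$h(x)-h(x+1)\ge cn^{-1}(n/k)^\gamma\exp\{-C(x-7\nu)^2/\nu\}.$$

In particular, $h$ is decreasing. Summing from $x^1$ to $x^0-1$ on $G$ and using Lemma 1,

$$E\{h(x^1)-h(x^0)\}\ge cn^{-1/2}(n/k)^\gamma .$$

Now apply (2). ∎

**Proof of the lower bound in Theorem 3.** We may assume $k\ge\sqrt\nu$. After the retirements in Design II, all fair weights are equal. If Stage 1 leaves $x$ detectives, the plaintiff's promotion probability is

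$$h(x)=\frac{k}{2k+(x-m_0)^+},$$

which is nonincreasing. On $G$ we have $0\le x^1-m_0\le x^0-m_0\le2L\sqrt\nu+1$. Hence $h(x^1)-h(x^0)\ge c(x^0-x^1)/k$ on $G$. Lemma 1 and (2) give the result. ∎

### A.2. A derivative formula and two couplings

Let $\mathcal U$ be the score at the true parameter. It is a sum of at most $n$ bounded martingale differences, so $E\|\mathcal U\|^2\le dn$. Comparing the log likelihoods at $\hat\beta$ and $\beta$, condition (d) gives $\|\hat\beta-\beta\|\le2\|\mathcal U\|/(c_0n)$. Therefore

$$E\|\hat\beta-\beta\|\le Cn^{-1/2}. \tag{6}$$

It remains to bound the Lipschitz constant of the integrand in (1). Fix $\tau<R_j$ and discard later vacancies, which preserves (a)–(c). We may assume that the plaintiff has entered by the last retained vacancy, again numbered $m$.

Let $f_t(S)$ be the fair probability that $j$ is in the pool after vacancy $m$, given that the pool just after vacancy $t$ is $S$. This defines $f_t$ on every set of entered, unretired officers. We write $S-i$ and $S+i$ for deletion and addition of one officer.

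Along a segment in $\Theta$, the log weights vary linearly with slopes $g_{ti}$. By (a), at the cost of a factor $\sqrt d\,\|\beta-\beta^*\|$, we may normalize so that $|g_{ti}-g_{tl}|\le1$. At vacancy $t$, let $p_i$ be the fair selection probabilities and put

$$u_i=p_i\Big(g_{ti}-\sum_{l\in S_t}p_lg_{tl}\Big).$$

The product rule shows that the derivative of the plaintiff's nonpromotion probability is

$$\sum_{t=1}^mEJ_t,\qquad J_t=\sum_{i\in S_t}u_if_t(S_t-i), \tag{7}$$

where

$$\sum_iu_i=0,\qquad |u_i|\le K/N_t,\qquad \|u\|_1\le1 .$$

**Lemma 2.** *If $S$ is a possible pool at vacancy $t$ and $i\in S-j$, then $|f_t(S)-f_t(S-i)|\le K/k$. Without retirement, this holds for every set $S$ of $N_t$ entered officers.*

*Proof.* Couple pools $T$ and $T+l$ as follows. Draw $I$ from $T$ according to the weights. Independently, let the larger pool choose $l$ with its correct probability, and otherwise let it choose $I$. The pools continue to differ by one officer, unless that officer retires or $T$ is empty, in which case they merge.

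The plaintiff's outcomes can differ only if he becomes the extra officer. For this, the smaller pool must choose him while the larger chooses its current extra officer. The smaller pool chooses him at most once. By (b) and (c), the second event then has conditional probability at most $K/k$.

Without retirement, later pool sizes depend only on $|S|$, which proves the last assertion. ∎

**Proof of the upper bound in Theorem 3.** Subtract $f_t(S_t)$ from each value $f_t(S_t-i)$ in (7). The terms with $i\ne j$ contribute at most $K/k$ by Lemma 2. The plaintiff's term, if present, contributes at most $K/N_t\le K/k$. The derivative is thus at most $2Kn/k$ in absolute value. Apply (6). ∎

From now on nobody retires. The sizes $N_s$ are deterministic, so lapsed vacancies can be deleted. Define

$$H_t=\sum_{s>t}\frac1{N_s},\qquad \omega_t=\max|f_t(S-i)-f_t(S-l)|,$$

where the maximum is over sets $S$ of $N_t$ entered officers and $i,l\in S$.

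**Lemma 3.** $\omega_t\le\exp(-H_t/K)$.

*Proof.* At vacancy $s$ consider pools $T+i$ and $T+l$, with $w_{si}\ge w_{sl}$. Let both choose the same member of $T$ with the probability that member has in the first pool. On the remaining event the first pool chooses $i$, and the second completes its marginal law.

The pools merge whenever the second chooses $l$, an event of probability at least $1/(KN_s)$. Otherwise they still differ by one exchange. Hence $\omega_{s-1}\le\{1-1/(KN_s)\}\omega_s$, and $\omega_m\le1$. ∎

For a closed cohort, Lemma 3 alone leads to the exponent $1-1/K$, which exceeds $\gamma$. The sharp exponent requires cancellation among the terms of $J_t$.

### A.3. Proof of Theorem 2

Consider $M\ge2$ officers with positive weights $w_i$ whose ratios are at most $K$. Write $W=\sum w_i$ and $p_i=w_i/W$. Let $u$ be a vector on these officers with sum zero. A *redistribution* removes officer $l$ with probability $p_l$ and replaces the other coordinates by

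$$u_i^{(l)}=u_i+\frac{u_lw_i}{W-w_l}. \tag{8}$$

The sum remains zero. If $S$ is the set of officers, then for every set function $f$,

$$\sum_iu_i\sum_{l\ne i}\frac{w_l}{W-w_i}f(S-i-l)=\sum_lp_l\sum_{i\ne l}u_i^{(l)}f(S-l-i). \tag{9}$$

Indeed, on each side the unordered pair $\{i,l\}$ has coefficient $u_iw_l/(W-w_i)+u_lw_i/(W-w_l)$.

Put $r=1/\gamma$. The next lemma is proved in A.4.

**Lemma 4.** *There is a function $\Phi$ on finite vectors with sum zero such that, for $u$ of length $M$:*

1. $\sum|u_i|^r\le\Phi(u)\le2^rM\max|u_i|^r$;
2. *appending a zero coordinate does not increase $\Phi$;*
3. *every redistribution satisfies $\sum_lp_l\Phi(u^{(l)})\le(1+C/M^2)\Phi(u)$.*

Fix $t$ and condition on $S_t$. Start an auxiliary process just after vacancy $t$, with pool $\bar S_t=S_t$ and the vector $u(t)=u$ of (7). Give each entrant coordinate zero, and perform a redistribution at each later vacancy using its fair weights. The auxiliary pool has $N_s+1$ members just before vacancy $s>t$ and $N_s$ just after it. Repeated use of (9) gives

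$$J_t=E\sum_{i\in\bar S_s}u_i(s)f_s(\bar S_s-i),\qquad t\le s\le m. \tag{10}$$

By Lemma 4,

$$E\Phi\{u(s)\}\le CN_t^{1-r}\exp\Big(C\sum_{t<q\le s}N_q^{-2}\Big). \tag{11}$$

If $H_t>K\log n$, Lemma 3 gives $|J_t|\le1/n$. These vacancies contribute at most one to (7). For the others we claim that

$$|J_t|\le C(\log n)\,k^{-\gamma}N_t^{\gamma-1}. \tag{12}$$

*Case 1: some $s\ge t$ has $N_s\le\log n$.* Take the first such $s$. The sum in (11) is at most $H_t/\log n+1\le K+1$. Hölder's and Jensen's inequalities give

$$E\|u(s)\|_1\le N_s^{1-\gamma}[E\Phi\{u(s)\}]^\gamma\le C(\log n)^{1-\gamma}N_t^{\gamma-1}.$$

If the plaintiff has entered by vacancy $s$, then $k\le\log n$ and $\omega_s\le1$. If he has not, Lemma 2 gives $\omega_s\le2K/k$. In either case $\omega_s\le2K\{(\log n)/k\}^\gamma$. Since $u(s)$ sums to zero, (10) gives $|J_t|\le\omega_sE\|u(s)\|_1$, and (12) follows.

*Case 2: $N_s>\log n$ for all $s\ge t$.* The sum in (11) is always at most $K$. Since $f_m(S)=1(j\in S)$, equation (10) at $s=m$ reads

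$$J_t=-E\{u_j(m)1(j\in\bar S_m)\}.$$

The plaintiff's initial coordinate is zero unless $j\in S_t$. In that case its absolute value is at most $K/N_t\le Kk^{-\gamma}N_t^{\gamma-1}$.

At a later vacancy $s$ following his entry, his coordinate changes by at most $K/N_s$ times the absolute value of the removed coordinate. By Hölder's inequality, (c) and Lemma 4, that absolute value has expectation at most

$$K[E\Phi\{u(s-1)\}/k]^\gamma\le Ck^{-\gamma}N_t^{\gamma-1}.$$

Summing over $s$ and using $H_t\le K\log n$ proves (12).

The indices with $H_t\le K\log n$ form a final segment, on which $\sum1/N_t\le K\log n+1$. Since $N_t\le n$, summing (12) bounds the derivative by $C(n/k)^\gamma(\log n)^2$. Integrate along the parameter segment and over $\tau$, and then apply (6). ∎

### A.4. Proof of Lemma 4

Write $\eta=K-1$, so that

$$(r-1)\eta^2=4K. \tag{13}$$

We may assume $u\ne0$. Different functions $\Phi$ are used on the two sides of the threshold.

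#### The case $1<r<2$

Set

$$A=\sum u_i^2,\qquad B=\sum|u_i|,\qquad \Phi=A^{r-1}B^{2-r}.$$

Property 1 follows from Hölder's inequality, and property 2 is immediate. Let $A',B'$ be the values after a redistribution, and put $\bar u=\sum p_iu_i$. We show that

$$\frac{EA'}A\le1+(2-r)\frac{\bar u^2}A+\frac C{M^2},\qquad \frac{EB'}B\le1-(r-1)\frac{\bar u^2}A+\frac C{M^2}. \tag{14}$$

The weighted arithmetic–geometric mean inequality gives $\Phi'/\Phi\le(r-1)A'/A+(2-r)B'/B$. The terms in $\bar u^2$ then cancel, which proves property 3.

*The bound for $A$.* Expanding (8),

$$A'\le A-u_l^2+2u_l\bar u+C(u_l^2+\bar u^2)/M .$$

Wielandt's inequality [Horn and Johnson (2013), Section 7.4] states that if $P$ is positive definite with condition number at most $K$, and $x^\top y=0$, then

$$(x^\top Py)^2\le\gamma\,(x^\top Px)(y^\top Py).$$

Take $P=\operatorname{diag}(p_i)$, $x=u$ and $y=(1,\dots,1)^\top$ to obtain $\sum p_iu_i^2\ge r\bar u^2$. Together with $\bar u^2\le\sum p_iu_i^2\le KA/M$, this proves the first bound in (14).

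*The bound for $B$.* Rescale so that $B=2$ and $1\le w_i\le K$. Put $a=\sum w_iu_i^+$ and $b=\sum w_iu_i^-$. Both lie in $[1,K]$, and after changing the sign of $u$ we may assume $a\ge b$. Then $\bar u=(a-b)/W$.

Redistributed mass cancels against coordinates of the opposite sign, so

$$1-\frac{EB'}B\ge\sum_{l,i:\,u_lu_i<0}p_l\min(|u_i|,\,|u_l|p_i). \tag{15}$$

Let $\zeta_i=bw_i$ if $u_i>0$ and $\zeta_i=aw_i$ otherwise. Define

$$\Gamma=\sum\sqrt{\zeta_i}\,|u_i|\le2K,\qquad z=\Gamma/A,\qquad \lambda_i=\min(1,2z|u_i|).$$

Use $\min(x,y)\ge\lambda_i(y-y^2/x)$ in (15). Since $\lambda_i\le2z|u_i|$, the right side of (15) is at least

$$W^{-2}\sum_i\lambda_i\zeta_i-2z\sum_lp_lu_l^2\sum_ip_i^2\ \ge\ W^{-2}\sum_i\lambda_i\zeta_i-\frac{4K^3}{M^2}.$$

For each $i$ we have $\lambda_i\zeta_i\ge2z\sqrt{\zeta_i}|u_i|-z^2u_i^2$. When $\lambda_i=1$ this follows by completing a square, and otherwise it follows from $\zeta_i\ge1$. Therefore $\sum\lambda_i\zeta_i\ge\Gamma^2/A$.

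Finally, concavity gives $\sqrt x\ge\sqrt K(x-1)/\eta$ on $[1,K]$. Hence

$$\Gamma\ge\sum\sqrt{w_i}\,u_i^++\sqrt a\ge\frac{2\sqrt K(a-1)}\eta\ge\frac{2\sqrt K(a-b)}\eta .$$

By (13), $\Gamma^2/W^2\ge(r-1)\bar u^2$. This proves the second bound in (14).

#### The case $r\ge2$

Let $U,U'$ be independent, uniformly chosen coordinates of $u$, and put $Y=U-U'$. Set

$$\Phi(u)=\frac1{2M}\sum_{i,h}|u_i-u_h|^r=\frac M2E|Y|^r .$$

*Properties 1 and 2.* We first check that

$$E|Y|^r\ge2E|U|^r. \tag{16}$$

For $r=2$ this is an equality.

For $2<r<3$ we use the characteristic function method of von Bahr and Esseen (1965). There is $c_r>0$ with

$$|x|^r=c_r\int_0^\infty(\cos tx-1+t^2x^2/2)\,t^{-r-1}dt .$$

As $EU=0$, the left side of (16) minus the right side equals $c_r\int_0^\infty|1-Ee^{\mathrm itU}|^2t^{-r-1}dt$, which is nonnegative.

For $r\ge3$, the function $y\mapsto E|U+y|^r-|y|^r$ is convex, by Jensen's inequality applied to its second derivative. Averaging it at $y=-U'$ gives (16).

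Inequality (16) is the lower bound in property 1, and the upper bound is immediate. Appending a zero changes $\Phi$ to $(M\Phi+\sum|u_i|^r)/(M+1)\le\Phi$, which is property 2.

*Property 3.* This requires an $L^r$ counterpart of Wielandt's inequality. Write $\varphi(y)=|y|^{r-1}\operatorname{sign}(y)$.

**Lemma 5.** *Suppose $r=1/\gamma\ge2$. Let $(U,V)$ take finitely many values, with $EU=0$, $EV=1$ and $v\le V\le Kv$ for some $v>0$. Let $(U',V')$ be an independent copy and $Y=U-U'$. Then*

$$r\,E(VU)\,E\{(V-V')\varphi(Y)\}\le E\{(V+V'-1)|Y|^r\}. \tag{17}$$

*Proof.* Both sides depend on $V$ only through $E(V\mid U)$. By randomizing, we may assume $V\in\{v,Kv\}$. Put $\alpha=\Pr(V=Kv)$ and $\bar\alpha=1-\alpha$, so that $v=1/(1+\eta\alpha)$. If $\alpha\bar\alpha=0$, then $V=1$ and (17) is trivial.

Otherwise let $U_1,U_0$ be independent, with the laws of $U$ given $V=Kv$ and $V=v$. Put $\Delta=U_1-U_0$ and $Q_0=E|U_0-U_0'|^r$, where primes denote independent copies. Dropping the nonnegative term with $V=V'=Kv$, the right side of (17) is at least

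$$2\alpha\bar\alpha(1+\eta\bar\alpha)v\,E|\Delta|^r+\bar\alpha^2(1-\eta\alpha)v\,Q_0 .$$

The left side equals $2r(\alpha\bar\alpha\eta v)^2E\Delta\,E\varphi(\Delta)$. By (13),

$$r\alpha\bar\alpha\eta^2\le K+\alpha\bar\alpha\eta^2=(1+\eta\alpha)(1+\eta\bar\alpha).$$

The left side is therefore at most $2\alpha\bar\alpha(1+\eta\bar\alpha)v\{E\Delta\,E\varphi(\Delta)\}^+$.

For $r\ge2$ we have $(x-y)\{\varphi(x)-\varphi(y)\}\ge2^{2-r}|x-y|^r$. Hence, for every real $y$,

$$\operatorname{Cov}\{\Delta,\varphi(\Delta-y)\}\ge2^{1-r}E|\Delta-\Delta'|^r\ge2^{1-r}Q_0,$$

where the last step is conditional Jensen's inequality. Apply this first at $y=0$. Apply it also at the minimizer of $E|\Delta-y|^r$, where $E\varphi(\Delta-y)=0$ and the covariance equals $E|\Delta-y|^r\le E|\Delta|^r$. The two applications together give

$$E|\Delta|^r-\{E\Delta\,E\varphi(\Delta)\}^+\ge2^{1-r}Q_0 .$$

Put $\sigma=2^{1-r/2}$. The right side of (17) minus the left side is thus at least

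$$\alpha\bar\alpha^2vQ_0\Big\{\frac{\sigma^2}{\bar\alpha}+\frac1\alpha-\eta(1-\sigma^2)\Big\}.$$

By Cauchy–Schwarz, the expression in braces is at least

$$(1+\sigma)^2-\eta(1-\sigma^2)=(1+\sigma)(K\sigma-K+2).$$

This is nonnegative when $K\le2$. For $K>2$, put $y=1/\eta\in(0,1)$, so that $r=(1+2y)^2$. Using $y^3\ge2y^2-y$,

$$\log\frac K{K-2}=\log\frac{1+y}{1-y}\ge2y+\tfrac23y^3\ge\tfrac43(y+y^2).$$

On the other hand, $r\ge2$ and $\log2<0.7$ give

$$\log(1/\sigma)=(2y+2y^2-\tfrac12)\log2\le1.4(y+y^2)-0.35\le\tfrac43(y+y^2).$$

Thus $K\sigma\ge K-2$, which proves (17). ∎

To finish, let $(U,V)=(u_i,Mp_i)$ for a uniform index $i$. Rescale so that $E|Y|^r=1$. Then $E|U|^r\le1$ by (16).

Removing $l$ changes the difference $y=u_i-u_h$ by

$$e=\frac{u_l(p_i-p_h)}{1-p_l},\qquad |e|\le C|u_l|/M .$$

Apply Taylor's bound

$$|y+e|^r\le|y|^r+r\varphi(y)e+C(|y|^{r-2}e^2+|e|^r),$$

sum over $i,h\ne l$, and average over $l$. There are three contributions.

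- The terms $|y|^r$ give exactly $M^2-M\,E\{(V+V')|Y|^r\}$.
- The linear terms give $Mr\,E(VU)E\{(V-V')\varphi(Y)\}+O(1)$. Replacing $1-p_l$ by one costs at most $C\,E|U|\,E|Y|^{r-1}$. Restoring the terms with $i=l$ or $h=l$ costs at most $C\,E(|U||Y|^{r-1})$.
- The remainders give at most $C(EU^2\,E|Y|^{r-2}+M^{2-r}E|U|^r)$.

All the error terms are bounded, by Hölder's inequality. By Lemma 5 the total is at most $M^2-M+C$. Dividing by $2(M-1)$ and recalling that $\Phi(u)=M/2$,

$$\sum_lp_l\Phi(u^{(l)})\le\Big\{1+\frac C{M(M-1)}\Big\}\Phi(u).$$

This proves property 3 and completes the proof of Lemma 4. ∎
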